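# A family of breakdown-free secant solvers with fixed memory and superlinear convergence on observable compact problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of secant methods for nonsymmetric linear and nonlinear equations in a Banach space is derived from the EN-like methods with a constant update vector. Its simplest member carries four vectors from step to step, uses one fixed linear functional, cannot break down and is never restarted. Let $E$ be the error operator of the preconditioner at a regular solution. Assume that the essential spectral radius of $E$ is below one, and that the functional annihilates no eigenvector of an eigenvalue outside this radius. An adaptive version is then shown to converge with an R-factor per residual evaluation of at most the essential spectral radius, whatever the number and size of the outlying eigenvalues. Convergence is global for linear problems and local for nonlinear problems with a Hölder continuous derivative. It is R-superlinear if $E$ is compact. In a Hilbert space, singular values $O(j^{-a})$ and a polynomial observability margin give the error bound $k^{-(a-o(1))k}$. On this class, full GMRES cannot improve the exponent.

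## 1. Introduction

An iterative solver for a large nonsymmetric problem should need little memory, should not break down, and should not be slowed permanently by isolated eigenvalues that the preconditioner has missed. The standard methods give up at least one of these properties.

Let $E$ be the error operator of the preconditioner. Full GMRES converges superlinearly when $E$ is compact [11,13]. Under suitable local hypotheses so does Broyden's method [6,7,8], and explicit rates for it and related methods are given in [9,23]. All these methods store a full matrix or a growing number of vectors.

With fixed memory, the known guarantees are weaker. Restarted GMRES never accelerates from one cycle to the next on a normal matrix [21]. The theory of Anderson acceleration with fixed depth gives linear convergence for contractions, provided the coefficients stay bounded [2,18]. The recursive projection method [15] stores a vector for each eigenvalue it removes. BiCGSTAB [20] and IDR [16,22] have short recurrences, but they can break down.

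Meier Yang and Gallivan [10] met the same obstacle. They extended the method of Eirola and Nevanlinna [1] to a family with a free update vector $f_k$, and proved superlinear convergence for several members. For the restarted versions they obtained only linear convergence. They left better ways of limiting the memory, and nonlinear problems, as future work; see also [3].

We show that superlinear convergence does not require growing memory, even in infinite dimensions. Our methods use $s$ fixed functionals and carry $2s+2$ vectors, where $s=1$ is allowed. Let $\rho_*$ be the largest of the essential spectral radius of $E$ and the moduli of those eigenvalues that have an eigenvector annihilated by all $s$ functionals. Assume $\rho_*<1$. The following results hold globally for linear problems, and near a regular solution for nonlinear problems with a Hölder continuous derivative.

- (i) For any fixed parameter $\rho\in(\rho_*,1)$, the error is $O(\rho^k)$ after $k+O(1)$ residual evaluations (Theorems 4 and 7). Neither $\|E\|$ nor the spectral radius of $E$ has to be small.
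- (ii) An adaptive version needs no spectral information and has R-factor at most $\rho_*$ per evaluation (Theorem 8). For generic functionals the factor is at most the essential spectral radius, which is zero for compact $E$. In the nonlinear case this last statement requires geometric multiplicities at most $s$ (Corollary 9).
- (iii) In a Hilbert space with $s=1$, singular values $O(j^{-a})$ and a polynomial observability margin, the error is at most $k^{-(a-o(1))k}$ (Theorem 11).

Section 7 shows that no Krylov method, whatever its memory, improves the factor in (ii) or the exponent in (iii) on these classes. We know of no earlier result of this kind for a method that stores a fixed number of vectors and scalars. All results assume exact arithmetic.

## 2. Two families of solvers with constant update vectors

### 2.1. The problem

Let $X$ be a Banach space over $\mathbb K=\mathbb R$ or $\mathbb C$. Spectral notions refer to the complexification. We solve $r(x)=0$, where the preconditioner has been absorbed into the residual function $r$. We assume that there are a bounded invertible operator $A$ and constants $\Lambda\ge0$, $\theta>0$ such that, near the solution $x^*$,

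$$\|r(x)+A(x-x^*)\|\le\Lambda\|x-x^*\|^{1+\theta}. \tag{1}$$

This holds if $r'$ is Hölder continuous and $r'(x^*)=-A$. The *linear case* is $r(x)=b-Ax$. We put $E=I-A$.

### 2.2. EN-like methods with a constant update vector

Consider the EN-like method [10, Algorithm 4] with $H_0=I$, and use the same functional $f$ in every update. The updates do not change $H_k$ on $\ker f$, and they enforce $H_{k+1}q_k=p_k$. They therefore collapse into a single rank-one term.

**Algorithm 1** (*EN-like method with constant $f$*).

Initialization: $x_0$ arbitrary, $H_0=I$.

For $k=0,1,\dots$:

$$p_k=H_kr(x_k),\qquad q_k=Ap_k,$$

$$H_{k+1}=I+\frac{(p_k-q_k)f}{f(q_k)},\qquad x_{k+1}=x_k+H_{k+1}r(x_k) \tag{2}$$

end

The memory is fixed, and nothing has been truncated. The price is that $f(q_k)$ can vanish or be very small. The next family keeps the form (2) and chooses the secant pair differently.

### 2.3. The family of rotated secant methods

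Fix linearly independent functionals $f_1,\dots,f_s$ of norm at most one, and write $L=(f_1,\dots,f_s)^T:X\to\mathbb K^s$. Fix $a_1,\dots,a_s\in X$ such that $La_j$ is the $j$th unit vector. For $s=1$ we write $f=f_1$.

The method keeps two arrays $U_k,V_k$, each with $s+1$ columns in $X$, and a row $c_k$ of $s+1$ scalar weights. Corresponding entries $(u,v,\gamma)$ represent the point $u/\gamma$ with approximate residual $v/\gamma$. The weight $\gamma=0$ is permitted.

**Algorithm 2** (*rotated secant method*).

Initialization: $x_0$ with $h=\|r(x_0)\|>0$; $z_0=x_0$, $z_j=x_0+ha_j$;

$$U_0=(z_0,\dots,z_s),\quad V_0=(r(z_0),\dots,r(z_s)),\quad c_0=(1,\dots,1),\quad S_0^2=h^{-2}\sum_j\|r(z_j)\|^2 .$$

For $k=0,1,\dots$:

1. Set $\mu_k=\|c_k\|_2$ and $y_k=U_kc_k^H/\mu_k^2$.
2. Choose $\rho_k\in(0,1]$ and a unitary $Q_k$ such that the first column of $LV_kQ_k$ is zero. Let $u,v,\gamma$ be the first columns of $U_kQ_k$, $V_kQ_k$, $c_kQ_k$.
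3. If $|\gamma|\ge\mu_k/2$ (a *single step*), set
$$t=\gamma\,r\Big(\frac{u+v}{\gamma}\Big),\qquad t'=0 .$$
Otherwise (a *double step*), set
$$t=(\gamma+\mu_k)\,r\Big(\frac{u+v+\mu_ky_k}{\gamma+\mu_k}\Big),\qquad t'=-\mu_k\,r(y_k).$$
4. Obtain $U_{k+1},V_{k+1},c_{k+1}$ from $U_kQ_k,V_kQ_k,c_kQ_k$ by replacing their first columns with
$$(u+v)/\rho_k,\qquad (t+t')/\rho_k,\qquad \gamma/\rho_k .$$
5. Set $\tau_k=\|t\|+\|t'\|$ and $S_{k+1}^2=S_k^2+\big(\tau_k/(h\rho_k)\big)^2$.

end

The approximate solutions are the $y_k$. The numbers $S_k\ge1$ are needed only for the analysis and for the adaptive version.

The matrix $LV_k$ has $s$ rows and $s+1$ columns, so $Q_k$ always exists. The $\mu_k$ do not decrease, and the denominators in line 3 have modulus at least $\mu_k/2$. Hence no breakdown can occur as long as the evaluation points lie in the domain of $r$.

## 3. Efficiency considerations

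Apart from the functionals and a fixed amount of workspace, the method stores $2s+2$ vectors. The matrix $Q_k$ can be one Householder reflection, or one plane rotation if $s=1$. In dimension $n$, a step costs $O(sn+s^3)$ operations in addition to the residual evaluations. Inner products between iteration vectors are not needed.

The following lemma bounds the weights from below and shows that double steps are rare. We regard arrays as operators from Euclidean $\mathbb K^{s+1}$ to $X$, with the operator norm, and put

$$G_k=U_k-x^*c_k,\qquad P_k=\rho_0\rho_1\cdots\rho_{k-1}.$$

**Lemma 1.** *For linear and nonlinear problems,*

$$\|y_k-x^*\|\le\frac{\|G_k\|}{\mu_k},\qquad \frac1{\mu_k}\le\Big(\frac{\|G_k\|}{h}\Big)^sP_k . \tag{3}$$

*If $\nu$ of the first $k$ steps are double steps with $\rho_j\le q<1$, then*

$$\nu\ln\frac4{1+3q^2}\le\ln(s+1)+2s\ln\frac{\|G_k\|}h . \tag{4}$$

**Proof.** The first inequality follows from $y_k-x^*=G_kc_k^H/\mu_k^2$. Let

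$$\Delta_k=\det\begin{pmatrix}c_k\\LU_k\end{pmatrix}=\det\begin{pmatrix}c_k\\LG_k\end{pmatrix}.$$

Initially $\Delta_0=h^s$. Multiplication by $Q_k$ preserves $|\Delta_k|$. Since $Lv=0$, line 4 merely divides the first column of the first determinant by $\rho_k$. Thus $|\Delta_k|=h^s/P_k$. Hadamard's inequality for the rows of the second determinant gives $|\Delta_k|\le\mu_k\|G_k\|^s$. This proves (3).

Next,
$$\rho_j^2\mu_{j+1}^2=\rho_j^2\mu_j^2+(1-\rho_j^2)|\gamma|^2 .$$
This is always at most $\mu_j^2$. For the $\nu$ steps in question it is at most $\mu_j^2(1+3q^2)/4$. Hence $(P_k\mu_k)^2\le(s+1)((1+3q^2)/4)^\nu$, and (4) follows from (3). ∎

It therefore remains to bound $G_k$. We do not have to show that it tends to zero.

## 4. Relationships between methods

Write $r_k=r(x_k)$, $\alpha_k=f(r_k)/f(q_k)$ and $\beta_k=f(r_{k+1})/f(q_k)$. Algorithm 1 becomes

$$x_{k+1}=x_k+\alpha_kp_k+(r_k-\alpha_kq_k),\qquad p_{k+1}=r_{k+1}+\beta_k(p_k-q_k).$$

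This is BiCGSTAB with all stabilization parameters equal to one. Likewise, Broyden's method with constant $f$ and unit steps, which falls under Gay's termination theorem [4], is the basic IDR recurrence. The idea of applying the iteration operator only to residuals in a fixed subspace $\ker L$ is due to Sonneveld [16,22]. Algorithm 2 uses the same formula as these two methods.

**Lemma 2.** *Let $s=1$, and let steps $k-1$ and $k$ be single steps. Let $x$ be the point evaluated in step $k-1$, and let $\hat u,\hat v,\hat\gamma$ be the second columns of $U_k,V_k,c_k$. Put $p=\hat u-\hat\gamma x$ and $q=\hat\gamma r(x)-\hat v$. If $f(q)\ne0$, the point evaluated in step $k$ is $x+Hr(x)$, where $H=I+(p-q)f/f(q)$.*

**Proof.** The first columns form a multiple of $(x,r(x),1)$. The second columns equal $\hat\gamma(x,r(x),1)+(p,-q,0)$. Hence $(u,v,\gamma)=\gamma(x+\alpha p,\,r(x)-\alpha q,\,1)$ for some $\alpha$. The condition $f(v)=0$ gives $\alpha=f(r(x))/f(q)$. ∎

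A unitary elimination followed by the propagation of one column also occurs in the square-root Chandrasekhar algorithms of Kalman filtering, due to Morf and Kailath [12]. We borrow this pattern. The additional ingredients are the row of weights and Lemma 1, which turn it into an equation solver.

Finally, consider stationary iterations whose preconditioner has a correction of rank $s$ built from $L$. Their error operators are $E-WL$ with $W:\mathbb K^s\to X$.

The *essential spectral radius* $\rho_e$ of $E$ is the infimum of all $\delta>0$ such that the spectrum in $|z|>\delta$ consists of finitely many eigenvalues with spectral projections of finite rank. It is unchanged by compact perturbations [14]. Define

$$\rho_*=\sup\big(\{\rho_e\}\cup\{|\lambda|:\ Ex=\lambda x,\ Lx=0\text{ for some }x\ne0\}\big), \tag{5}$$

$$M_W(\delta)=\Big(\sum_{j\ge0}\delta^{-2j}\|(E-WL)^j\|^2\Big)^{1/2},\qquad M(\delta)=\inf_WM_W(\delta)\ge1 .$$

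The next lemma is the standard stabilization argument of control theory; compare [19].

**Lemma 3.** *The infimum over $W$ of the spectral radius of $E-WL$ equals $\rho_*$. In particular, $M(\delta)<\infty$ for $\delta>\rho_*$.*

**Proof.** Subtracting $WL$ changes neither $\rho_e$ nor an eigenpair with $Lx=0$. The infimum is therefore at least $\rho_*$.

Let $\delta>\rho_*$. Split $X=X_1\oplus X_2$ according to the spectrum in $|z|\ge\delta$ and in $|z|<\delta$. The space $X_1$ is finite-dimensional, and $L$ annihilates no eigenvector in it. Under this condition, the pole assignment theorem [17] gives $W:\mathbb K^s\to X_1$ such that $E-WL$ is nilpotent on $X_1$. Now $E-WL$ is block triangular, and its other diagonal block is $E|_{X_2}$. Its spectral radius is less than $\delta$. ∎

Constructing such a $W$ requires the outlying eigenvalues and their invariant subspace. Algorithm 2 needs only its existence.

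## 5. Convergence theory

Fix $\delta$ and $W$ with $M_W=M_W(\delta)<\infty$. For each functional $\varphi$ of norm at most one, define the seminorm

$$|x|_\varphi^2=\sum_{j\ge0}\delta^{-2j}\big|\varphi\big((E-WL)^jx\big)\big|^2 .$$

Since $E$ and $E-WL$ agree on $\ker L$,

$$|\varphi(x)|\le|x|_\varphi\le M_W\|x\|,\qquad |Ev|_\varphi\le\delta|v|_\varphi\quad\text{if }Lv=0 . \tag{6}$$

For an array $V$, let $|V|_\varphi^2$ be the sum of the squared seminorms of its columns. This is a weighted sum of the squared Euclidean norms of the rows $\varphi(E-WL)^jV$. Using the Hahn–Banach theorem for the second relation, we obtain

$$|VQ|_\varphi=|V|_\varphi\ \text{ for unitary }Q,\qquad \|V\|=\sup_\varphi\|\varphi V\|_2\le\sup_\varphi|V|_\varphi . \tag{7}$$

This is the reason for using unitary transformations: they preserve these seminorms although the algorithm does not know them.

**Theorem 4.** *In the linear case, let $\rho_k=\rho$ with $\rho_*<\rho<1$. Then, for every $x_0\ne x^*$ and every $k$,*

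$$\|r(y_k)\|\le\|A^{-1}\|^s\,\big(M(\rho)S_0\big)^{s+1}\rho^k\,\|r(x_0)\| . \tag{8}$$

*The number of double steps is finite.*

**Proof.** In both kinds of step, $t+t'=\gamma b-A(u+v)$. By induction, $V_k=-AG_k$ and $t+t'=Ev$.

Take $\delta=\rho$ in (6). The new column $Ev/\rho$ has seminorm at most $|v|_\varphi$. With (7), this gives
$$|V_k|_\varphi\le|V_0|_\varphi\le M_WhS_0 .$$
Hence $\|V_k\|\le M(\rho)hS_0$ and $\|G_k\|\le\|A^{-1}\|M(\rho)hS_0$. Since $r(y_k)=V_kc_k^H/\mu_k^2$, both assertions follow from Lemma 1. ∎

The eigenvector condition in (5) cannot be omitted. Let $s=1$, and let $x_0-x^*\in\ker f$ be an eigenvector with $|\lambda|>\rho$. Then $Q_k=I$ is admissible in every step, and the error of $y_k$ is of exact order $|\lambda|^k$.

For nonlinear problems, the stored residuals differ from those of the linearization. We measure the difference by
$$D_k=V_k+AG_k .$$
Let $\varepsilon_k\in[0,\infty]$ be the least number such that the evaluations in step $k$ satisfy

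$$\|r(z)+A(z-x^*)\|\le\varepsilon_k\|r(z)\| . \tag{9}$$

The number $\varepsilon_{-1}$ refers to the initialization. By (1), an evaluation near $x^*$ satisfies (9) with a factor $O(\|z-x^*\|^\theta)$. In the next two lemmas, $C$ denotes constants that depend only on $A$ and $s$.

**Lemma 5.** *Let $N\ge\max(\|V_k\|,\|D_k\|)$.*

*(a) We have $\|G_k\|\le CN$. The point $y_k$ and the evaluation points of step $k$ lie within $Ch(N/h)^{s+1}P_k$ of $x^*$.*

*(b) If $\varepsilon_k\le1/2$, then $\tau_k\le CN$. Moreover, $D_{k+1}$ is obtained from $D_kQ_k$ by replacing its first column $d$ with $d^+/\rho_k$, where*

$$t+t'=Ev-d+d^+,\qquad\|d^+\|\le\varepsilon_k\tau_k . \tag{10}$$

**Proof.** The bound on $G_k$ follows from $AG_k=D_k-V_k$. Put
$$e=u-\gamma x^*,\qquad e^+=e+v,\qquad \bar e=\mu_k(y_k-x^*).$$
All three vectors have norm at most $CN$.

Each evaluation enters $t+t'$ in the form $\xi r(z)$ with $|\xi|\ge\mu_k/2$. In a single step, $\xi(z-x^*)=e^+$. In a double step, the two vectors $\xi(z-x^*)$ are $e^++\bar e$ and $-\bar e$. Thus $\|z-x^*\|\le CN/\mu_k$, and (3) gives (a).

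If $\varepsilon_k\le1/2$, then $\|r(z)\|\le2\|A(z-x^*)\|$, whence $\tau_k\le CN$. In both kinds of step the vectors $\xi(z-x^*)$ sum to $e^+$. Therefore
$$d^+=t+t'+Ae^+=\sum\xi\,\big(r(z)+A(z-x^*)\big),$$
which has norm at most $\varepsilon_k\tau_k$. Finally, $d=v+Ae$ gives $t+t'=d^+-Ae-Av=Ev-d+d^+$. ∎

For $\rho_*<\delta<\rho\le1$, put
$$K=K(\delta,\rho)=\frac{M(\delta)}{\rho-\delta}\ge1 .$$

**Lemma 6.** *Assume $\varepsilon_j\le1/2$ for $-1\le j<k$. Then*

$$\max(\|V_k\|,\|D_k\|)\le hS_k . \tag{11}$$

*If in addition $0\le i\le k$ and $\rho_j\ge\rho$ for $i\le j<k$, then*

$$\max(\|V_k\|,\|D_k\|)\le CKhS_i\exp\Big(CK^4\sum_{j=i}^{k-1}\varepsilon_j^2\Big). \tag{12}$$

**Proof.** The columns of $D_0$ are no longer than those of $V_0$. In both arrays, step $j$ applies a unitary matrix, removes one column, and inserts one of norm at most $\tau_j/\rho_j$. Summing squares gives $\|\varphi V_k\|_2,\|\varphi D_k\|_2\le hS_k$, which proves (11).

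Choose $W$ with $M_W(\delta)\le2M(\delta)$. The same argument gives
$$|V_i|_\varphi,\ |D_i|_\varphi\le2M(\delta)hS_i .$$
Let $\kappa=2/(\rho^2-\delta^2)$, so that $2\le\kappa\le2/(\rho-\delta)^2$. Define
$$J_j(\varphi)=|V_j|_\varphi^2+\kappa|D_j|_\varphi^2,\qquad Z_j^2=\sup_\varphi J_j(\varphi).$$
Then $Z_i\le CKhS_i$ and $\max(\|V_j\|,\|D_j\|)\le Z_j$.

Consider a step $j$ with $i\le j<k$. By (6), (10) and the Cauchy–Schwarz inequality,
$$|t+t'|_\varphi^2\le\big(\delta|v|_\varphi+|d|_\varphi+|d^+|_\varphi\big)^2\le\rho^2\big(|v|_\varphi^2+\kappa|d|_\varphi^2+\kappa|d^+|_\varphi^2\big).$$
The step removes $|v|_\varphi^2+\kappa|d|_\varphi^2$ from $J_j$ and adds $(|t+t'|_\varphi^2+\kappa|d^+|_\varphi^2)/\rho_j^2$. Consequently
$$J_{j+1}(\varphi)\le J_j(\varphi)+\kappa(1+\rho^{-2})|d^+|_\varphi^2 .$$
Lemma 5 with $N=Z_j$ gives $|d^+|_\varphi\le CM(\delta)\varepsilon_jZ_j$. Hence $Z_{j+1}^2\le(1+CK^4\varepsilon_j^2)Z_j^2$, and (12) follows. ∎

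**Theorem 7.** *Let $\rho_k=\rho$ with $\rho_*<\rho<1$. There is a constant $C$, independent of $x_0$ and $k$, with the following properties.*

*(a) Assume (1). For all $x_0\ne x^*$ sufficiently close to $x^*$, Algorithm 2 is well defined, its first $k$ steps use at most $k+C$ evaluations, and*
$$\|y_k-x^*\|\le C\rho^k\|x_0-x^*\| .$$

*(b) Assume instead that $r$ can be evaluated everywhere and that all evaluations satisfy (9) with a common $\varepsilon\le1/2$. Then, for every $x_0\ne x^*$ and with $C$ independent of $\varepsilon$,*
$$\|y_k-x^*\|\le C\big(\rho e^{C\varepsilon^2}\big)^k\|x_0-x^*\| .$$

**Proof.** Fix $\delta\in(\rho_*,\rho)$. In both cases $\varepsilon_{-1}\le1/2$. Hence $h$ is comparable to $\|x_0-x^*\|$, and $S_0\le C$. Part (b) follows from (12) with $i=0$ and Lemma 5(a).

For (a), suppose that steps $0,\dots,k-1$ have been carried out with

$$\varepsilon_j\le\tfrac12\quad(j<k),\qquad\sum_{0\le j<k}\varepsilon_j^2\le1 . \tag{13}$$

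By (12), $\max(\|V_j\|,\|D_j\|)\le Ch$ for $j\le k$. By Lemma 5(a), $y_j$ and the evaluation points of step $j\le k$ lie within $Ch\rho^j$ of $x^*$, where $C$ does not depend on $k$ or $x_0$. For small $h$ these points lie in the domain of $r$, and $\varepsilon_j\le C(h\rho^j)^\theta$.

Thus (13) holds for $k+1$ once $h$ is below a threshold independent of $k$. The error bound follows by induction, and (4) bounds the number of double steps. ∎

In (b), the perturbation may differ from one evaluation to the next, as it does when the preconditioner is applied by an inner iteration.

## 6. An adaptive version

### 6.1. Choice of the parameter

Usually $\rho_*$ is unknown. If $\rho_*=0$, we also want $\rho_k$ to tend to zero at a speed that suits the problem. By Lemma 6, sustained growth of $S_k$ indicates that $\rho_k$ is too small. This suggests the rule

$$\rho_k=\min\{1,\ e^{-T_k}S_k^{1/g_k}\},\qquad T_k=\ell_k^2,\quad g_k=\frac{k+21}{\ell_k^3},\quad\ell_k=\ln(k+21). \tag{14}$$

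The shift by $21>e^3$ makes $g_k$ increasing.

**Theorem 8.** *Assume (1) and $\rho_*<1$, and use (14). Let $x_0\ne x^*$ be sufficiently close to $x^*$, or arbitrary in the linear case. Then Algorithm 2 is well defined, its first $k$ steps use $k+O(k/\ln k)$ evaluations, and*

$$\limsup_{k\to\infty}\|y_k-x^*\|^{1/k}\le\rho_* . \tag{15}$$

*More precisely, there is a constant $C$ such that, for all $k$ and all $\rho_*<\delta<\rho\le1$,*

$$\|y_k-x^*\|\le Ce^{Ck/\ell_k}P_k\|x_0-x^*\|, \tag{16}$$

$$\rho_k\le\max\{\rho,e^{-T_k}\}\exp\Big(C\,\frac{T_k+\ln K(\delta,\rho)}{g_k}\Big). \tag{17}$$

**Proof.** *Step 1: a bound for $S_k$.* Suppose $\varepsilon_j\le1/2$ for $-1\le j<k$, and let $0\le m\le k$. We claim that

$$\ln S_k\le\ln S_m+g_k(T_k+\ln\rho)_++C\Big(T_k+\ln K+K^4\sum_{j=m}^{k-1}\varepsilon_j^2\Big), \tag{18}$$

where $C$ depends only on $A$ and $s$.

Let $i$ be the least index in $[m,k]$ such that $\rho_j\ge\rho$ for $i\le j<k$. If $i>m$, then $\rho_{i-1}<\rho\le1$. Rule (14) then gives
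$$\ln S_{i-1}\le g_k(T_k+\ln\rho)_+,\qquad\rho_{i-1}\ge e^{-T_k}.$$
By (11) and Lemma 5(b), $\tau_{i-1}\le ChS_{i-1}$, so $S_i\le Ce^{T_k}S_{i-1}$. Whether $i>m$ or $i=m$, we therefore have
$$\ln S_i\le\ln S_m+g_k(T_k+\ln\rho)_++CT_k .$$

For $i\le j<k$, inequality (12), Lemma 5(b) and $1/\rho_j\le K$ give
$$\frac{\tau_j}{h\rho_j}\le CK^2S_i\exp\Big(CK^4\sum_{l=m}^{k-1}\varepsilon_l^2\Big).$$
Add the squares of these terms to $S_i^2$ and use $\ln(k+1)\le T_k$. This proves (18).

*Step 2: the iteration is well defined.* Fix $\rho_*<\delta'<\rho'<q<1$. From now on, constants may depend on this choice and on the problem. Assume (13). Apply (18) with $m=0$ and $(\delta,\rho)=(\delta',\rho')$. For $j\le k$ we obtain

$$\ln S_j\le C\,\frac{j+21}{\ell_j},\qquad\rho_j\le\max\{\rho',e^{-T_j}\}\,e^{CT_j/g_j}. \tag{19}$$

The first bound is $o(j)$, and the second tends to $\rho'<q$. Hence $S_j^{s+1}P_j\le Cq^j$, with $C$ independent of $k$ and $x_0$.

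By (11) and Lemma 5(a), the evaluation points of step $j\le k$ lie within $Chq^j$ of $x^*$. As in Theorem 7, induction establishes (13) for all $k$ if $h$ is small. Reducing $h$ further gives $\varepsilon_j\le q^{\theta j}$. In the linear case $\varepsilon_j=0$, and $h$ is unrestricted.

Now (19) holds for all $j$, and Lemma 5(a) with $N=hS_k$ gives (16). Since $\rho_j\le q$ for all large $j$, inequality (4) bounds the number of double steps by $O(k/\ln k)$.

*Step 3: the rate.* Let $\rho_*<\delta<\rho\le1$ be arbitrary, and put
$$m=\min\Big\{k,\ \Big\lceil\frac{2\ln K}{\theta\ln(1/q)}\Big\rceil\Big\}.$$
Then $K^4\sum_{j=m}^{k-1}\varepsilon_j^2\le C$, and (19) gives $\ln S_m\le C(1+\ln K)$. These constants do not depend on $\delta$ or $\rho$. Inserting (18) into (14) yields (17).

For fixed $\delta$ and $\rho$, (17) gives $\limsup\rho_k\le\rho$. Hence $\limsup\rho_k\le\rho_*$, and (15) follows from (16). ∎

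We call a set of functionals *generic* if it contains a countable intersection of dense open sets. The conditions below are invariant under scaling, so we disregard the normalization of the $f_i$.

**Corollary 9.** *Assume (1) and $\rho_e<1$.*

*(a) Suppose every eigenvalue of $E$ with $|\lambda|>\rho_e$ has geometric multiplicity at most $s$. Then, for generic $L$, Theorem 8 holds with $\rho_*=\rho_e$.*

*(b) In the linear case, fix $x_0$ with $r_0=r(x_0)\ne0$, and take $s=1$ and $a_1=r_0/f(r_0)$. For generic $f$, the adaptive method has R-factor at most $\rho_e$, with no assumption on multiplicities.*

*In both cases the convergence is R-superlinear if $E$ is compact.*

**Proof.** (a) There are countably many such eigenvalues. Injectivity of $L$ on a fixed space of dimension at most $s$ is an open and dense condition.

(b) Let $\mathcal K$ be the closed span of $r_0,Er_0,E^2r_0,\dots$. The part of the resolvent set in $|z|>\rho_e$ is connected and contains $1$. By the Neumann series and analytic continuation, $(z-E)^{-1}$ leaves $\mathcal K$ invariant for all $z$ in this set. So do the spectral projections $\Pi_\lambda$ for $|\lambda|>\rho_e$.

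It follows that $A$ is invertible on $\mathcal K$, that $x^*\in x_0+\mathcal K$, and that $E|_{\mathcal K}$ has essential spectral radius at most $\rho_e$. Each finite-dimensional space $\Pi_\lambda\mathcal K$ has the cyclic vector $\Pi_\lambda r_0$, and so contains at most one eigendirection. A generic $f$ vanishes neither on these directions nor on $r_0$.

Algorithm 2 commutes with translations. After translation by $-x_0$ it runs inside $\mathcal K$, where Theorem 8 applies. ∎

For a matrix, $\rho_e=0$. Part (b) therefore covers every nonsingular linear system, and the exceptional $f$ lie in finitely many proper subspaces.

### 6.2. An explicit superlinear rate

Let $X$ be a Hilbert space, let $E$ be compact with singular values $\sigma_j$, and let $s=1$. For $0<\delta\le1$, let $m(\delta)$ be the number of $\sigma_j>\delta/4$. The *observability margin* $\eta(\delta)$ is the largest $\eta\in[0,1]$ such that

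$$\|(E-\lambda)x\|+|f(x)|\ge\eta\|x\| \tag{20}$$

for all $x$ and all eigenvalues $\lambda$ with $|\lambda|\ge\delta/2$. We do not assume that $E$ is normal or diagonalizable.

**Lemma 10.** *If $\eta(\delta)>0$, then, with $C$ depending only on $\|E\|$,*

$$\ln M(\delta)\le C\,(1+m(\delta))\,\ln\frac2\delta\,\ln\frac2{\delta\eta(\delta)} .$$

**Proof.** Write $m=m(\delta)$, $\eta=\eta(\delta)$ and $\beta=2+4\|E\|/\delta$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of modulus at least $\delta/2$, counted with algebraic multiplicity, and let $X_1$ be their spectral subspace. Weyl's inequality $\prod_{j\le N}|\lambda_j|\le\prod_{j\le N}\sigma_j$ gives $2^N\le\beta^m$.

We shall choose $w\in X_1$. Then $E-wf$ is block triangular on $X_1\oplus X_1^\perp$. Call its diagonal blocks $E_1,E_2$, and put $\Sigma_i=\sum_j\delta^{-j}\|E_i^j\|$. Expanding the powers of the triangular operator gives

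$$M(\delta)\le\Sigma_1+\Sigma_2+\Sigma_1\Sigma_2(\|E\|+\|w\|)/\delta . \tag{21}$$

*The block $E_2$.* This is the compression of $E$ to $X_1^\perp$, and its spectral radius is less than $\delta/2$. Write $E_2=F+R$ with $\operatorname{rank}F\le m$, $\|F\|\le\|E\|$ and $\|R\|\le\delta/4$. For $|z|>\delta/2$,
$$z-E_2=(I-Y(z))(z-R),\qquad Y(z)=F(z-R)^{-1}.$$
In this region $\det(I-Y(z))$ is analytic, has no zeros, is bounded by $\beta^m$, and equals $1$ at infinity. Harnack's inequality for $m\ln\beta-\ln|\det(I-Y)|$ gives $|\det(I-Y(z))|\ge\beta^{-4m}$ on $|z|=3\delta/4$.

We now use the inequality
$$|\det(I-Y)|\,\|(I-Y)^{-1}\|\le\prod_j(1+\sigma_j(Y)),$$
valid for trace class $Y$ with $I-Y$ invertible [5, Chapter V]. It gives $\|(z-E_2)^{-1}\|\le2\beta^{5m}/\delta$ on the same circle. Cauchy's formula yields $\Sigma_2\le6\beta^{5m}$.

*The block $E_1$.* If $N=0$, take $w=0$. Otherwise, for $x\in X_1$ put $x^{(0)}=x$ and $x^{(i)}=(E-\lambda_i)x^{(i-1)}$. Then $x^{(N)}=0$, and (20) gives
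$$\eta\|x^{(i-1)}\|\le\|x^{(i)}\|+|f(x^{(i-1)})| .$$
Therefore

$$\|x\|\le\eta^{-N}\sum_{i<N}|f(x^{(i)})|\le(C/\eta)^N\max_{j<N}|f(E^jx)| . \tag{22}$$

Write $\chi(\zeta)=\prod_i(1-\lambda_i\zeta)=\sum_l\chi_l\zeta^l$, and define
$$\Gamma_ix=\sum_{l=0}^i\chi_lf(E^{i-l}x),\qquad\Gamma x=(\Gamma_0x,\dots,\Gamma_{N-1}x).$$
Thus $\Gamma x$ arises from $(f(E^jx))_{j<N}$ through the triangular Toeplitz matrix with symbol $\chi$. Cauchy's estimates for $\chi$ and $1/\chi$ on $|\zeta|=1/(2+2\|E\|)$ bound this matrix and its inverse by $C^N$. By (22), $\Gamma$ is invertible on $X_1$, and $\|\Gamma\|,\|\Gamma^{-1}\|\le(C/\eta)^N$.

We have $\Gamma_iEx=\Gamma_{i+1}x-\chi_{i+1}f(x)$. By the Cayley–Hamilton theorem, $\Gamma_N=0$ on $X_1$. Choose
$$w=-\Gamma^{-1}(\chi_1,\dots,\chi_N),$$
which is real if $X$ is real. Then $\Gamma E_1\Gamma^{-1}$ is the nilpotent shift. Hence $\Sigma_1$ and $\|w\|$ are at most $(C/(\delta\eta))^{2N}$. Insert these bounds and $N\le m\log_2\beta$ into (21). ∎

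**Theorem 11.** *Let $X$ be a Hilbert space and $s=1$. Assume (1), that $E$ is compact with $\sigma_j=O(j^{-a})$ for some $a>0$, and that $\eta(\delta)\ge\delta^p$ for some $p>0$ and all small $\delta$. Then $\rho_*=0$, and for $x_0$ as in Theorem 8 the adaptive method satisfies*

$$\|y_k-x^*\|\le k^{-(a-o(1))k}.$$

**Proof.** Since $\eta(\delta)>0$ for all small $\delta$, no eigenvector of a nonzero eigenvalue lies in $\ker f$. Hence $\rho_*=0$. Moreover, $m(\delta)=O(\delta^{-1/a})$.

Let $0<a'<a$, and use (17) with $\rho=k^{-a'}$ and $\delta=\rho/2$. By Lemma 10,
$$\ln K=O(k^{a'/a}\ln^2k)=o(g_k).$$
For large $k$ we also have $e^{-T_k}\le\rho$, and therefore $\rho_k\le2k^{-a'}$. Now (16) gives $\|y_k-x^*\|\le e^{O(k)}k^{-a'k}$. Since $a'<a$ was arbitrary, the theorem follows. ∎

## 7. Examples

### 7.1. Problem 1

Let $X=\ell^2$, and let $E$ be $\sigma$ times the forward shift, with $0<\sigma<1$. There are no eigenvalues, so $\rho_*=\rho_e=\sigma$. Take $x_0=0$, and let $b$ be the first unit vector. Then $x^*=(1,\sigma,\sigma^2,\dots)$.

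Every vector in $\operatorname{span}\{b,Ab,\dots,A^kb\}$ has error at least $\sigma^{k+1}$. Thus neither full GMRES nor any full Broyden or EN-like method with $H_0=I$ has a smaller R-factor per product with $A$ than the bound (15).

### 7.2. Problem 2

Let $X$ be real $\ell^2$, with coordinates indexed by $j\ge2$. Take
$$E=\operatorname{diag}(j^{-a}),\qquad b=(1/j),\qquad x_0=0,\qquad f(x)=\sum_jx_j/j .$$
If $x'$ is $x$ with its $j$th coordinate set to zero, then
$$\|x'\|\le a^{-1}(j+1)^{a+1}\|(E-j^{-a})x\|,\qquad|x_j|\le j\,(|f(x)|+\|x'\|).$$
The observability margin is therefore polynomial, and Theorem 11 applies.

The residual of any Krylov method has the form $\pi(E)b$ with $\pi(1)=1$ and $\deg\pi\le k$. Interpolate $\pi$ at the nodes $j^{-a}$, $2\le j\le k+2$. Their distances are at least $a|i-j|(k+2)^{-a-1}$. Lagrange's formula at the point $1$ gives
$$1\le\frac{(2/a)^k(k+2)^{(a+1)k}}{k!}\max_{2\le j\le k+2}|\pi(j^{-a})| .$$
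Hence $\|\pi(E)b\|\ge e^{-O(k)}k^{-ak}$. To leading order in the exponent, Algorithm 2 with four vectors is as fast here as full GMRES.

Restarted GMRES with any fixed cycle length converges at best linearly on this problem; compare [21]. By symmetry of $A$ and the GMRES orthogonality relations, three consecutive cycle residuals satisfy
$$\|r^{(1)}\|^2=\langle r^{(2)},r^{(0)}\rangle\le\|r^{(2)}\|\,\|r^{(0)}\| .$$
The reduction factors of the cycles are therefore nondecreasing. The first is positive, because $b$ has components along infinitely many distinct eigenvalues.

### 7.3. Problem 3

Consider $-u''=g(t,u,u')$ with $u(0)=u(1)=0$ and $g\in C^2$. Let $X$ be the space of $C^1$ functions with these boundary values, normed by $\max|u'|$. Let $\mathcal G$ be the inverse of $-d^2/dt^2$, and put
$$r(u)=\mathcal G\,g(\cdot,u,u')-u,\qquad f(u)=u'(0).$$

At a solution, $Ev=\mathcal G(g_uv+g_{u'}v')$ defines a compact operator. If $Ev=\lambda v$ with $\lambda\ne0$ and $f(v)=0$, then $v$ solves a linear second-order differential equation with $v(0)=v'(0)=0$. Hence $v=0$, and $\rho_*=0$.

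The adaptive method with $s=1$ thus converges locally and R-superlinearly at every solution with a nonsingular linearization. This includes solutions that repel the Picard iteration, and no genericity assumption is involved.

## 8. Conclusions and future work

With a constant update vector, an EN-like method needs fixed memory without any truncation. Forming the secant pair by unitary transformations of weighted iterates removes the breakdowns. When $\rho_*<1$, the resulting adaptive method is asymptotically at least as fast as every stationary iteration with error operator $E-WL$. For observable compact problems it converges R-superlinearly, and on the class of Theorem 11 its exponent is optimal among Krylov methods.

The results have limits. They concern R-convergence, and the errors need not decrease monotonically. For nonlinear problems they are local, and reaching $\rho_e$ requires geometric multiplicities at most $s$. The constant $M(\delta)$ can be very large when outlying eigenvalues are numerous, close together or poorly observed. This lengthens the initial phase allowed by our bounds and shrinks the guaranteed neighborhood of convergence.

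We have not performed numerical experiments, and rule (14) was chosen for its analysis. Practical rules for $\rho_k$ and $L$, and a rounding error analysis, remain to be developed.

## References

[1] T. Eirola and O. Nevanlinna, Accelerating with rank-one updates, *Linear Algebra Appl.* 121 (1989) 511–520.

[2] C. Evans, S. Pollock, L. Rebholz and M. Xiao, A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically), *SIAM J. Numer. Anal.* 58 (2020) 788–810.

[3] H. Fang and Y. Saad, Two classes of multisecant methods for nonlinear acceleration, *Numer. Linear Algebra Appl.* 16 (2009) 197–221.

[4] D. Gay, Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.* 16 (1979) 623–630.

[5] I. Gohberg and M. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators* (AMS, Providence, RI, 1969).

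[6] A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, *SIAM J. Numer. Anal.* 24 (1987) 684–705.

[7] D. Hwang and C. Kelley, Convergence of Broyden's method in Banach spaces, *SIAM J. Optim.* 2 (1992) 505–532.

[8] C. Kelley and E. Sachs, A new proof of superlinear convergence for Broyden's method in Hilbert space, *SIAM J. Optim.* 1 (1991) 146–150.

[9] D. Lin, H. Ye and Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974 (2021).

[10] U. Meier Yang and K. Gallivan, A new family of preconditioned iterative solvers for nonsymmetric linear systems, *Appl. Numer. Math.* 19 (1995) 287–317.

[11] I. Moret, A note on the superlinear convergence of GMRES, *SIAM J. Numer. Anal.* 34 (1997) 513–516.

[12] M. Morf and T. Kailath, Square-root algorithms for least-squares estimation, *IEEE Trans. Automat. Control* 20 (1975) 487–497.

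[13] O. Nevanlinna, *Convergence of Iterations for Linear Equations* (Birkhäuser, Basel, 1993).

[14] R. Nussbaum, The radius of the essential spectrum, *Duke Math. J.* 37 (1970) 473–478.

[15] G. Shroff and H. Keller, Stabilization of unstable procedures: the recursive projection method, *SIAM J. Numer. Anal.* 30 (1993) 1099–1120.

[16] P. Sonneveld and M. van Gijzen, IDR(s): a family of simple and fast algorithms for solving large nonsymmetric systems of linear equations, *SIAM J. Sci. Comput.* 31 (2008) 1035–1062.

[17] E. Sontag, *Mathematical Control Theory*, 2nd ed. (Springer, New York, 1998).

[18] A. Toth and C. Kelley, Convergence analysis for Anderson acceleration, *SIAM J. Numer. Anal.* 53 (2015) 805–819.

[19] R. Triggiani, On the stabilizability problem in Banach space, *J. Math. Anal. Appl.* 52 (1975) 383–403.

[20] H. van der Vorst, Bi-CGSTAB: a fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* 13 (1992) 631–644.

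[21] E. Vecharynski and J. Langou, The cycle-convergence of restarted GMRES for normal matrices is sublinear, *SIAM J. Sci. Comput.* 32 (2010) 186–196.

[22] P. Wesseling and P. Sonneveld, Numerical experiments with a multiple grid and a preconditioned Lanczos type method, in: *Approximation Methods for Navier–Stokes Problems*, Lecture Notes in Math. 771 (Springer, Berlin, 1980) 543–562.

[23] H. Ye, D. Lin, X. Chang and Z. Zhang, Anderson acceleration without restart: a novel method with n-step super quadratic convergence rate, arXiv:2403.16734 (2024).
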